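# On the exact limit and rate of the weak Kantorovich majorizing sequence for generalized equations

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The weak Kantorovich theorems of Uko, Argyros and Hilout for $f(u)+g(u)\ni 0$ rest on a scalar sequence built from a first step $\eta$, a Lipschitz constant $L$ and a center–Lipschitz constant $0<L_0\le L$. For $L_0=L$ its limit and quadratic rate are given by classical formulas. We determine both for $L_0<L$, by reducing the sequence to the iteration of $z^2-2L_0/L$. Strictly inside the convergence region the limit then satisfies no algebraic differential equation in $\eta$, and it is a transcendental number for all algebraic data. Nevertheless, the classical formulas survive as two–sided estimates with new exponents and absolute constants. We deduce finer error bounds for the generalized Newton method. For $L_0<L$ they remain quadratic when the convergence condition holds with equality.

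**RESUMEN**

Los teoremas débiles de Kantorovich de Uko, Argyros y Hilout para $f(u)+g(u)\ni 0$ se basan en una sucesión escalar que depende de un primer paso $\eta$ y de dos constantes de Lipschitz $0<L_0\le L$. Determinamos su límite y su tasa cuadrática para $L_0<L$, reduciéndola a la iteración de $z^2-2L_0/L$. En el interior de la región de convergencia, el límite no satisface ninguna ecuación diferencial algebraica en $\eta$, y es trascendente para datos algebraicos. Aun así, las fórmulas clásicas subsisten como estimaciones bilaterales con nuevos exponentes. Deducimos cotas de error más finas para el método de Newton generalizado.

## 1 Introduction

Let $H$ be a real Hilbert space, $D\subseteq H$ an open convex set, and $f\colon D\to H$ a Fréchet–differentiable function. Let $g\subseteq H\times H$ be a maximal monotone operator with modulus $\alpha\ge0$, that is,

$$(y_2-y_1,x_2-x_1)\ge\alpha\,\|x_2-x_1\|^2\quad\text{for all }[x_1,y_1],\,[x_2,y_2]\in g. \tag{1.1}$$

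We write $\overline U(u_0,r)$ for the closed ball with center $u_0$ and radius $r$. The generalized equation

$$f(u)+g(u)\ni0 \tag{1.2}$$

includes variational inequalities, for which $g$ is a subdifferential. Its solutions are approximated by the generalized Newton method (GNM):

$$f'(u_m)\,u_{m+1}+g(u_{m+1})\ni f'(u_m)\,u_m-f(u_m)\qquad(m\ge0). \tag{1.3}$$

Following Argyros [1], Uko and Argyros [15] majorized (GNM) by the sequence

$$s_0=0,\quad s_1=\eta,\quad s_{k+1}=s_k+\frac{L\,(s_k-s_{k-1})^2}{2\,(1-L_0\,s_k)}\qquad(k\ge1). \tag{1.4}$$

Here $L$ and $L_0$ are normalized Lipschitz and center–Lipschitz constants of $f'$. Throughout, $\eta>0$ and $0<L_0\le L$. Set

$$\overline L=\frac{L+4L_0+\sqrt{L^2+8L_0L}}{8},\qquad \rho=\frac{2L}{L+\sqrt{L^2+8L_0L}},\qquad q=2\,\overline L\,\eta .$$

In the notation of [3], $q=2q_0$ and $\rho=\delta/2$. If $q\le1$, then $\{s_k\}$ increases to a limit $s^\star$, and

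$$1-L_0\,s^\star\ge1-q,\qquad s_{k+1}-s_k\le\rho^k\,q^{2^k-1}\,\eta. \tag{1.5}$$

The second inequality is the quadratic estimate of Argyros and Hilout [3], who state it for the variant $\{t_k\}$ recalled in Section 3. They later weakened the convergence condition for that variant [4], and studied upper bounds for the limits of such sequences [5]. Further Kantorovich theorems for (GNM) are given in [2], [14].

Much more is known when $L_0=L$. Then $\{s_k\}$ is the Newton sequence of the polynomial $Lt^2/2-t+\eta$, and for $q<1$ one has the formulas of Kantorovich and of Gragg and Tapia [9]:

$$1-L\,s^\star=\sqrt{1-q},\qquad s_{k+1}-s_k=\eta\,\theta^{2^k-1}\,\frac{1-\theta^2}{1-\theta^{2^{k+1}}},\qquad\theta=\frac{1-\sqrt{1-q}}{1+\sqrt{1-q}}. \tag{1.6}$$

Estimates (1.5) do not reduce to (1.6). We therefore ask: *what becomes of Kantorovich's square root, of his polynomial, and of the rate $\theta$, when $L_0<L$?* We have not found this question in the literature. Put

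$$\nu=\log_2\frac1\rho\in(0,1],\qquad\kappa=\frac{\nu}{1+\nu}\in\Big(0,\frac12\Big].$$

For $L_0<L$ and $q<1$, the answer has three parts.

**(a)** The sequence (1.4) is governed by an orbit of $z\mapsto z^2-2L_0/L$. Its limit $s^\star$ and its exact rate $\theta<q$ are explicit infinite products (Lemmas 2.1 and 2.2, Theorem 2.2).

**(b)** Formulas (1.6) persist, up to absolute constants, with new exponents (Theorems 2.1 and 2.2):

$$1\le\frac{1-L_0\,s^\star}{(1-q)^\kappa}\le1.09,\qquad 1\le\frac{s_{k+1}-s_k}{\eta\,\theta^{2^k-1}}\left(\frac{1-\theta^{2^{k+1}}}{1-\theta^2}\right)^{\nu}\le3 .$$

**(c)** There is no exact elementary formula for the limit (Theorem 2.3). As a function of $\eta$, it satisfies no algebraic differential equation. Neither does any function, analytic at $s^\star$, whose Newton sequence is $\{s_k\}$. For algebraic $\eta,L_0,L$, the number $s^\star$ is transcendental.

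Part (c) uses a theorem of Di Vizio, Fernandes and Mishna [8], which builds on Becker and Bergweiler [7]. It also uses Mahler's method [10], which Becker [6] extended to transformations of the kind occurring here.

In Section 3 we apply (a) and (b) to (GNM), under the weaker condition of [4]. For $L_0<L$ we obtain an error bound that is smaller than the usual majorant bound by a doubly exponential factor. Our statements of exactness and necessity concern the scalar sequences. We do not claim that the resulting bounds on the iterates $u_m$ are optimal.

## 2 Majorizing sequences for (GNM)

Set $a=2L_0/L\in(0,2]$. The definitions give $1/2\le\rho<1$, with $\rho=1/2$ exactly when $L_0=L$, and

$$a\,\rho^2=1-\rho,\qquad a=4^\nu-2^\nu,\qquad 2\,\overline L=\frac{L}{2\rho^2}=\frac{L_0}{1-\rho}. \tag{2.1}$$

Define

$$\psi(x)=1-(1-\rho)\,x,\qquad R(x)=\left(\frac{\rho\,x}{\psi(x)}\right)^2,\qquad\Delta(x)=\prod_{j=0}^\infty\psi(R^j(x)),$$

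where $R^j$ is the $j$–th iterate of $R$. The function $R$ maps $[0,1]$ increasingly onto itself, and $\Delta(1)=0$. For complex $|x|\le1$ we have $|\psi(x)|\ge\rho$, so $|R(x)|\le|x|^2$. Hence $\Delta$ is holomorphic and zero–free in the open unit disc, and

$$\Delta(x)=\psi(x)\,\Delta(R(x)). \tag{2.2}$$

Direct computation also gives

$$1-R(x)=\frac{(1-x)\,(1+(2\rho-1)\,x)}{\psi(x)^2},\qquad\frac{x\,R'(x)}{R(x)}=\frac2{\psi(x)}. \tag{2.3}$$

We first solve the recurrence.

**Lemma 2.1.** *The sequence (1.4) is well defined with $L_0s_k<1$ for all $k$ if and only if $q\le1$. In that case, let $x_k=R^k(q)$ and $z_k=1/(\rho\sqrt{x_k})$. Then, for all $k\ge0$,*

$$z_0=\sqrt{\frac2{L\eta}},\qquad z_{k+1}=z_k^2-a,\qquad z_k\ge\frac1\rho, \tag{2.4}$$

$$s_{k+1}-s_k=\frac{\eta}{z_1z_2\cdots z_k}, \tag{2.5}$$

$$1-L_0\,s_k=\prod_{j<k}\psi(x_j),\qquad1-L_0\,s^\star=\Delta(q). \tag{2.6}$$

**Proof.** As long as $d_k=1-L_0s_k$ is positive, define $x_k$ by

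$$L_0\,(s_{k+1}-s_k)=(1-\rho)\,x_k\,d_k. \tag{2.7}$$

Then $x_0=q$ by (2.1), and $d_{k+1}=\psi(x_k)\,d_k$. If $d_{k+1}>0$, then (1.4) and (2.1) give

$$(1-\rho)\,x_{k+1}=\frac{L_0L\,(s_{k+1}-s_k)^2}{2\,d_{k+1}^2}=\frac{(1-\rho)^2x_k^2}{a\,\psi(x_k)^2}=(1-\rho)\,R(x_k).$$

If $q\le1$, induction yields $x_k=R^k(q)\in(0,1]$ and $d_k>0$ for all $k$, and (2.6) follows.

Suppose that $q>1$ and that all $d_k$ are positive. Then $\psi(x_k)>0$, so $\{x_k\}$ is bounded. But $x_k>1$ implies $\psi(x_k)<\rho$, hence $x_{k+1}>x_k^2$. Thus $x_k\to\infty$, a contradiction.

Finally, let $q\le1$. The value of $z_0$ follows from (2.1), and $z_k\ge 1/\rho$ from $x_k\le1$. Moreover,

$$z_{k+1}=\frac{\psi(x_k)}{\rho^2x_k}=z_k^2-a,\qquad\frac{s_{k+2}-s_{k+1}}{s_{k+1}-s_k}=\frac{x_{k+1}\,\psi(x_k)}{x_k}=\frac{\rho^2x_k}{\psi(x_k)}=\frac1{z_{k+1}}.$$

This proves (2.4) and (2.5). $\Diamond$

Next we introduce the function that gives the quadratic rate.

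**Lemma 2.2.** *For $0<x\le1$, the limit*

$$\Theta(x)=\lim_{k\to\infty}\big(\rho^2R^k(x)\big)^{2^{-k}}=\rho^2x\prod_{j=0}^\infty\psi(R^j(x))^{-2^{-j}} \tag{2.8}$$

*exists and satisfies*

$$\Theta(R(x))=\Theta(x)^2,\qquad\log\frac1{\Theta(x)}=\int_x^1\frac{dy}{y\,\Delta(y)}. \tag{2.9}$$

*Moreover, $\Theta(1)=1$, and $\rho^2x<\Theta(x)<x$ for $x<1$.*

**Proof.** Let $\Theta_k(x)=(\rho^2R^k(x))^{2^{-k}}$. The definition of $R$ gives

$$\Theta_{k+1}(x)=\Theta_k(x)\,\psi(R^k(x))^{-2^{-k}}.$$

Since $\rho\le\psi<1$ on $(0,1]$, we obtain (2.8), the first identity in (2.9), $\Theta(1)=1$, and $\Theta(x)>\rho^2x$.

By (2.3) and the chain rule,

$$(\log\Theta_k)'(y)=\frac1{y\prod_{j<k}\psi(R^j(y))}.$$

We integrate over $[x,1]$ and apply monotone convergence to get the second identity in (2.9). As $\Delta<1$ on $(0,1)$, it implies $\Theta(x)<x$ for $x<1$. $\Diamond$

**Remark 2.1.** The function $G(z_0)=\lim 2^{-k}\log z_k$ is the Green function of the filled Julia set of $z^2-a$ (see [12]). For $q<1$, the two lemmas say that

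$$\Theta(q)=e^{-2G(z_0)},\qquad 1-L_0\,s^\star=\frac1{z_0\,G'(z_0)}.$$

The condition $q\le1$ says that $z_0$ is at least the positive fixed point $1/\rho$. Kantorovich's case is the Chebyshev polynomial $z^2-2$.

We now give the counterpart of Kantorovich's square root.

**Theorem 2.1.** *If $q\le1$, then*

$$(1-q)^\kappa\le1-L_0\,s^\star\le\min\big\{1.09\,(1-q)^\kappa,\ (1-q)^{1-\rho}\big\}. \tag{2.10}$$

*For every fixed pair $L_0,L$, if (2.10) is to hold for all $q\le 1$, then the exponent $\kappa$ on the left cannot be decreased, and the exponent $1-\rho$ cannot be increased.*

**Proof.** By (2.6), we may assume $q<1$. For $0<p\le1/2$, let

$$\chi_p(x)=(1-2p)\log\psi(x)+p\log\big(1+(2\rho-1)\,x\big).$$

This function is concave on $[0,1]$, and $\chi_p(0)=0$. By (2.2) and (2.3),

$$\log\frac{\Delta(x)}{(1-x)^p}=\chi_p(x)+\log\frac{\Delta(R(x))}{(1-R(x))^p}\qquad(0\le x<1).$$

Since $x_k\to0$ and $\Delta(0)=1$, it follows that

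$$\log\frac{\Delta(q)}{(1-q)^p}=\sum_{k=0}^\infty\chi_p(x_k). \tag{2.11}$$

For $p=1-\rho$ we have $\chi_p'(0)=0$. Hence $\chi_p\le0$, and $\Delta(q)\le(1-q)^{1-\rho}$.

For $p=\kappa$ we have

$$\chi_\kappa(1)=(1-\kappa)\log\rho+\kappa\log2=0.$$

Hence $\chi_\kappa\ge0$ on $[0,1]$, and $\Delta(q)\ge(1-q)^\kappa$.

To bound $\chi_\kappa$ from above, we use $2^t-1\le t$ on $[0,1]$. It gives $(1-\rho)/\rho\le\nu$ and $0\le2\rho-1\le1-\nu$. Therefore, on $[0,1]$,

$$-\chi_\kappa''\le(1-2\kappa)\,\nu^2+\kappa\,(1-\nu)^2=\frac{\nu\,(1-\nu)}{1+\nu}=3-(1+\nu)-\frac2{1+\nu}\le3-2\sqrt2 .$$

As $\chi_\kappa$ vanishes at $0$ and $1$, we get $\chi_\kappa(x)\le(\tfrac32-\sqrt2)\,(x-x^2)$. Since $x_k-x_k^2\le x_k-x_{k+1}$, the sum in (2.11) is at most $\tfrac32-\sqrt2<\log1.09$. This proves (2.10).

Letting $q\to1$ in $\Delta(q)\le1.09\,(1-q)^\kappa$ shows that $\kappa$ cannot be decreased. The expansion $\Delta(q)=1-(1-\rho)\,q+O(q^2)$ shows that $1-\rho$ cannot be increased. $\Diamond$

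Thus the exponent $1$ in the first estimate of (1.5) is replaced by $\kappa\le1/2$. For $L_0=L$, both sides of (2.10) equal $\sqrt{1-q}$.

To extend the Gragg–Tapia formula, define for $0<w\le1$

$$Q(w)=w\left(\frac2{1+w}\right)^{2\nu},\qquad E_k(w)=\prod_{j=1}^k\rho\,\sqrt{Q(w^{2^j})}.$$

The logarithmic derivative of $Q$ is $1/w-2\nu/(1+w)$, which is positive on $(0,1)$. So $Q$ is an increasing bijection of $(0,1]$. Since $2^\nu\rho=1$, we have $E_k(1)=\rho^k$, and

$$E_k(w)=w^{2^k-1}\left(\frac{1-w^2}{1-w^{2^{k+1}}}\right)^\nu\qquad(w<1).$$

**Theorem 2.2.** *Let $q\le1$, $\theta=\Theta(q)$ and $\vartheta=Q^{-1}(q)$. Then, for all $k\ge0$,*

$$E_k(\theta)\le\frac{s_{k+1}-s_k}{\eta}\le\min\{3\,E_k(\theta),\ E_k(\vartheta)\}, \tag{2.12}$$

$$E_k(\vartheta)\le\rho^k\,q^{2^k-1}. \tag{2.13}$$

*In particular, $(s_{k+1}-s_k)^{2^{-k}}\to\theta$. If $q<1$, then*

$$\frac{1+\nu}{1.09}\,(1-q)^{1-\kappa}\le\log\frac1\theta\le\frac{1+\nu}{q}\,(1-q)^{1-\kappa}. \tag{2.14}$$

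**Proof.** By (2.5),

$$\frac{s_{k+1}-s_k}{\eta}=\prod_{j=1}^k\rho\,\sqrt{x_j}. \tag{2.15}$$

We claim that

$$R(Q(w))\le Q(w^2)\le Q(w)^2\qquad(0<w\le1). \tag{2.16}$$

The second inequality is equivalent to $(1+w)^2\le2\,(1+w^2)$. For the first, (2.1) gives

$$\rho\,\sqrt{R(Q(w))}=\frac{w}{(1+w)^{2\nu}-a\,w},\qquad\rho\,\sqrt{Q(w^2)}=\frac{w}{(1+w^2)^\nu}.$$

The function $t^\nu$ is concave, so its mean slope on $[1+w^2,(1+w)^2]$ is at least its mean slope on $[2,4]$, which is $a/2$. Thus $(1+w)^{2\nu}-(1+w^2)^\nu\ge a\,w$, and (2.16) follows.

Since $R$ is increasing, (2.16) yields $x_j\le Q(\vartheta^{2^j})\le q^{2^j}$. Together with (2.15), this proves the bound by $E_k(\vartheta)$ in (2.12), and also (2.13).

In the same way, $\rho^2R^j(Q(w))\le\rho^2Q(w^{2^j})\le w^{2^j}$ for every $w\in(0,1]$. Hence $\Theta(Q(w))\le w$, that is, $Q(\Theta(x))\le x$ on $(0,1]$. Put $\theta_j=\theta^{2^j}=\Theta(x_j)$. Then $x_j\ge Q(\theta_j)$, which proves the lower bound in (2.12).

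We turn to the bound $3E_k(\theta)$, which is clear if $q=1$. Let $q<1$. From $\rho^2x_j\le\theta_j$, $x_j\le1$ and $Q(w)\ge w$, we get

$$\sqrt{x_j/Q(\theta_j)}\le\min\{1+\theta_j,\ \theta_j^{-1/2}\}.$$

Let $n\ge1$ be the least index with $\theta_n\le1/2$. Then

$$\frac{s_{k+1}-s_k}{\eta\,E_k(\theta)}\le\prod_{1\le j<n}\theta_j^{-1/2}\ \prod_{j\ge n}(1+\theta_j)=\frac{\theta}{\sqrt{\theta_n}\,(1-\theta_n)}.$$

If $n=1$, the right side is at most $2$. If $n>1$, then $1/4<\theta_n\le1/2$. The concave function $\sqrt w\,(1-w)$ exceeds $1/3$ at both ends of this interval, so the right side is less than $3$.

The limit relation follows from (2.12). Finally, (2.14) follows by inserting $(1-y)^\kappa\le\Delta(y)\le1.09\,(1-y)^\kappa$ and $q\le y\le1$ in (2.9). $\Diamond$

As $q\to1$, the base $q$ in (1.5) satisfies $\log(1/q)\sim1-q$. By (2.14), the true quantity $\log(1/\theta)$ is larger by an unbounded factor, of order $(1-q)^{-\kappa}$.

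We now show that the estimates for $s^\star$ cannot be replaced by an elementary identity. A meromorphic germ $y(x)$ is *differentially algebraic* if $P(x,y,y',\dots,y^{(n)})=0$ for some nonzero complex polynomial $P$. Equivalently, the field $\mathbb C(x,y,y',\dots)$ has finite transcendence degree over $\mathbb C$. Otherwise $y$ is *differentially transcendental*. Algebraic, elementary, hypergeometric and elliptic functions are differentially algebraic, as are their compositions, inverses and primitives.

We shall use the following case of [8, Theorem C].

**Lemma 2.3.** *Let $T$ be a nonzero rational function with $T(0)=T'(0)=0$. Let $y\in\mathbb C[[x]]$ satisfy $y(T(x))=B(x)\,y(x)$, where $B$ is rational. Then either $y^N$ is rational for some integer $N\ge1$, or $y$ is differentially transcendental.*

**Theorem 2.3.** *Suppose $0<L_0<L$.*

*(i) The function $\eta\mapsto s^\star$ is differentially transcendental on $0<\eta<1/(2\overline L)$.*

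*(ii) Fix $\eta$ with $q<1$. If $\Phi$ is meromorphic near $s^\star$ and $s_{k+1}=\Phi(s_k)$ for all large $k$, then $\Phi$ is differentially transcendental. In particular, every function $\varphi$ that is analytic at $s^\star$ and has $\{s_k\}$ as a Newton sequence is differentially transcendental.*

*(iii) If $\eta,L_0,L$ are algebraic numbers and $q<1$, then $s^\star$ is transcendental.*

**Proof.** (i) By (2.6), it suffices to treat $\Delta$. By (2.2) and Lemma 2.3, we need only show that no power $W=\Delta^N$ is rational. Suppose that one is. Then $W(1)=0$ by (2.10), and

$$W=\psi^N\cdot(W\circ R) \tag{2.17}$$

as rational functions.

Since $\rho>1/2$, we may set $y_0=1$ and $y_1=-1/(2\rho-1)<0$. By (2.3), $R(y_1)=y_0$. For $n\ge1$, choose $y_{n+1}$ on the Riemann sphere with $R(y_{n+1})=y_n$. The map $R$ sends $\mathbb R\cup\{\infty\}$ into $[0,\infty]$, so $y_n$ is finite and non–real for $n\ge2$. By (2.17) and induction, $W(y_n)=0$ for all $n$.

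The points $y_n$ are distinct, because the orbit of $y_n$ first reaches the fixed point $1$ after exactly $n$ steps. Thus $W$ has infinitely many zeros, which contradicts $W(0)=1$.

(ii) Let

$$X(t)=\frac{L_0\,(\Phi(t)-t)}{(1-\rho)\,(1-L_0t)}.$$

By (2.7), $X(s_k)=x_k$ for large $k$. These values are positive and tend to $0$. Hence $X$ is holomorphic and nonconstant near $s^\star$, with $X(s^\star)=0$. By (2.6), the relation

$$\Delta(X(t))=\frac{\Delta(q)}{1-L_0t}$$

holds at $t=s_k$ for large $k$. It therefore holds identically near $s^\star$.

Differentiating repeatedly and dividing by $X'$, we see that the field $\mathbb C(t,\Phi,\Phi',\dots)$ contains $\Delta^{(n)}\circ X$ for every $n$. These functions are algebraically independent by (i), so the field has infinite transcendence degree. For the last assertion, take $\Phi(t)=t-\varphi(t)/\varphi'(t)$.

(iii) Suppose $s^\star$ is algebraic. Then $K=\mathbb Q(\rho,q,\Delta(q))$ is a number field, of degree $d$ say. Since $\psi(R^j(x))=1+O(x^{2^j})$, the Taylor coefficients of $\Delta$ lie in $K$. So do the numbers

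$$x_k\qquad\text{and}\qquad\Delta(x_k)=\Delta(q)\Big/\prod_{j<k}\psi(x_j).$$

Let $h$ be the absolute logarithmic Weil height. We use the following standard facts for nonzero $\xi,\zeta\in K$ (see [16, Chapter 3]):

- $h(\xi\zeta^{\pm1})\le h(\xi)+h(\zeta)$;
- $h(T(\xi))\le(\deg T)\,h(\xi)+O_T(1)$, if $T\in K(x)$ has no pole at $\xi$;
- $h(P(\xi,\zeta))\le N\,(h(\xi)+h(\zeta))+O_P(1)$, if $P\in K[x,y]$ has degree at most $N$ in each variable;
- $\log|\xi|\ge-d\,h(\xi)$ (Liouville's inequality).

Since $\deg R=2$ and $\deg\psi=1$, the first two facts give a constant $C$ such that

$$h(x_k)+h(\Delta(x_k))\le C\,2^k\qquad(k\ge0).$$

Fix an integer $N>dC/\log(1/q)$. Counting coefficients, we find a nonzero $P\in K[x,y]$, of degree at most $N$ in each variable, such that $V(x)=P(x,\Delta(x))$ vanishes at $0$ to order at least $N^2$. By (i), $V\not\equiv0$.

As $0<x_k\le q^{2^k}$, the number $V(x_k)\in K$ is nonzero for large $k$, and

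$$-d\,N\,C\,2^k-O(1)\le\log|V(x_k)|\le-N^2\,2^k\log(1/q)+O(1).$$

Dividing by $2^k$ and letting $k\to\infty$ contradicts the choice of $N$. $\Diamond$

Both restrictions in (iii) are needed. For $L_0=L$ we have (1.6), and for $q=1$ we have $s^\star=1/L_0$.

**Remark 2.2.** In contrast with (ii), the sequence is generated by Newton's method for a quadratic operator in infinitely many variables. On $\ell^1$, with unit vectors $e_0,e_1,\dots$, let

$$F(\xi)=\xi-\eta\,e_0-\sum_{k\ge1}\Big(\frac L2\,\xi_{k-1}^2+L_0\,\xi_k\sum_{j<k}\xi_j\Big)e_k .$$

Then $F'(0)=I$, and $F'$ is $L$–Lipschitz. For $q\le1$, put $X_m=\sum_{j<m}(s_{j+1}-s_j)\,e_j$, so that $\|X_m\|=s_m$. By (1.4),

$$F(X_m)=-(1-L_0s_m)(s_{m+1}-s_m)\,e_m,\qquad F'(X_m)\,e_m=(1-L_0s_m)\,e_m .$$

The operator $F'(X_m)$ is the direct sum of a finite triangular block with positive diagonal and a positive multiple of the identity, so it is invertible. Hence the $X_m$ are the Newton iterates starting from $0$.

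Here the center–Lipschitz inequality with constant $L_0$ holds at each iterate in the direction of the next step. Consequently, a Banach space argument that uses it only in this way cannot improve on (1.4).

## 3 Semilocal convergence analysis of (GNM)

The first Taylor remainder of (GNM) involves only $L_0$. This leads to the sequence used in [3], [4]:

$$t_0=0,\quad t_1=\eta,\quad t_2=\eta+\frac{L_0\,\eta^2}{2\,(1-L_0\eta)},\quad t_{k+1}=t_k+\frac{L\,(t_k-t_{k-1})^2}{2\,(1-L_0\,t_k)}\quad(k\ge2). \tag{3.1}$$

For $L_0\eta<1$, set

$$\eta_1=\frac{L_0\,\eta^2}{2\,(1-L_0\eta)^2},\qquad q_1=2\,\overline L\,\eta_1 .$$

**Lemma 3.1.** *The sequence (3.1) is well defined with $L_0t_k<1$ for all $k$ if and only if*

$$\Big(L_0+\sqrt{L_0\overline L}\,\Big)\,\eta\le1. \tag{3.2}$$

*In that case $q_1\le1$, and $\{t_k\}$ increases to*

$$t^\star=\frac{1-(1-L_0\eta)\,\Delta(q_1)}{L_0}\le\frac{1-(1-L_0\eta)\,(1-q_1)^\kappa}{L_0}. \tag{3.3}$$

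*Moreover, with $\theta=\Theta(q_1)$ and $\vartheta=Q^{-1}(q_1)$,*

$$E_k(\theta)\le\frac{t_{k+2}-t_{k+1}}{t_2-t_1}\le\min\{3\,E_k(\theta),\ E_k(\vartheta)\}\qquad(k\ge0). \tag{3.4}$$

**Proof.** Either side of the equivalence implies $L_0\eta<1$. Substitute $t_{k+1}=\eta+(1-L_0\eta)\,s_k$. Then

$$1-L_0t_{k+1}=(1-L_0\eta)(1-L_0s_k),$$

and (3.1) becomes (1.4) with $\eta_1$ in place of $\eta$. The inequality $q_1\le1$ is equivalent to (3.2). The assertions now follow from Lemma 2.1 and Theorems 2.1 and 2.2. $\Diamond$

The sufficiency of (3.2) is due to Argyros and Hilout [4]. Since $L_0\le\overline L$, condition (3.2) follows from $q\le1$, and it implies $2L_0\eta\le1$. We may therefore define

$$r=\frac{2\,\eta}{1+\sqrt{1-2L_0\eta}},\qquad\omega=\frac L{L_0}\left(\frac{r-\eta}{\eta}\right)^2 .$$

The subproblems are handled by a consequence of Minty's theorem [13] (see [3, Lemma 2.3]). Its last assertion is immediate from (1.1).

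**Lemma 3.2.** *Let $A$ be a bounded linear operator on $H$ with $(Ax,x)\ge c\,\|x\|^2$ for all $x$, where $c>-\alpha$. Then, for each $y\in H$, exactly one $z$ satisfies $Az+g(z)\ni y$. The map $y\mapsto z$ is Lipschitz with constant $1/(c+\alpha)$.*

**Theorem 3.1.** *Let $u_0\in D$ and $v_0\in g(u_0)$. Suppose there are constants $b>0$, $c_0>-\alpha$ and $0<M_0\le M$ such that*

$$\|f(u_0)+v_0\|\le b,\qquad(f'(u_0)\,x,x)\ge c_0\,\|x\|^2\quad(x\in H),$$

$$\|f'(x)-f'(y)\|\le M\,\|x-y\|,\qquad\|f'(x)-f'(u_0)\|\le M_0\,\|x-u_0\|\quad(x,y\in D).$$

*Set*

$$\eta=\frac b{c_0+\alpha},\qquad L_0=\frac{M_0}{c_0+\alpha},\qquad L=\frac M{c_0+\alpha}.$$

*Assume (3.2), and that $\overline U(u_0,t^\star)\subseteq D$, with $t^\star$ given by (3.3).*

*Then (GNM) is well defined and converges to a solution $u\in\overline U(u_0,r)$ of (1.2). For all $k\ge0$, with $\theta,\vartheta$ as in Lemma 3.1,*

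$$\|u_{k+1}-u_k\|\le t_{k+1}-t_k, \tag{3.5}$$

$$\|u-u_{k+2}\|\le\omega^{2^k}\,(t_{k+2}-t_{k+1})\le\omega^{2^k}\,(t_2-t_1)\,\min\{3\,E_k(\theta),\ E_k(\vartheta)\}. \tag{3.6}$$

*If $M_0<M$, then $\omega<1$, even when equality holds in (3.2). In that case there is also a number $\lambda\in(0,1)$, depending only on $\eta,L_0,L$, such that*

$$\omega^{2^k}\,(t_{k+2}-t_{k+1})\le\lambda^{2^k}\,(t^\star-t_{k+2})\qquad(k\ge0). \tag{3.7}$$

**Proof.** The proof of (3.5) follows [3], [15]. Let $x\in D$ satisfy $L_0\|x-u_0\|<1$. Lemma 3.2 applies to $A=f'(x)$ with $c=c_0-M_0\|x-u_0\|$. Hence $x$ has a unique successor $x^+$ under (1.3), and

$$\|x^+-v\|\le\frac{\|f(x)+f'(x)\,(v-x)+y\|}{(c_0+\alpha)\,(1-L_0\|x-u_0\|)}\qquad\text{for all }[v,y]\in g. \tag{3.8}$$

Taking $x=v=u_0$ and $y=v_0$ gives $\|u_1-u_0\|\le\eta$.

Suppose (3.5) holds for all $k<m$, where $m\ge1$. Then $\|u_m-u_0\|\le t_m$, so $u_m\in D$, and

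$$v_m:=-f(u_{m-1})-f'(u_{m-1})\,(u_m-u_{m-1})\in g(u_m).$$

By Taylor's formula, $\|f(u_m)+v_m\|\le\frac M2\,\|u_m-u_{m-1}\|^2$, with $M_0$ in place of $M$ if $m=1$. Applying (3.8) with $x=v=u_m$ and $y=v_m$ gives (3.5) for $k=m$.

Thus $\{u_m\}$ converges to some $u\in\overline U(u_0,t^\star)$, and $v_m\to-f(u)$. The graph of $g$ is closed, so $u$ solves (1.2).

Let $\varepsilon_m=\|u-u_m\|$. Applying (3.8) with $x=u_m$, $v=u$ and $y=-f(u)$, we get

$$\varepsilon_1\le\frac{L_0}2\,\varepsilon_0^2,\qquad\varepsilon_{m+1}\le\frac{L\,\varepsilon_m^2}{2\,(1-L_0t_m)}\quad(m\ge1). \tag{3.9}$$

In particular, $\frac{L_0}2\varepsilon_0^2-\varepsilon_0+\eta\ge0$, while $\varepsilon_0\le t^\star\le1/L_0$. This quadratic decreases strictly on $[0,1/L_0]$ and vanishes at $r$. Hence $\varepsilon_0\le r$ and $\varepsilon_1\le L_0r^2/2=r-\eta$.

We now compare errors with majorant steps, in the manner of [9], [11]. By (3.1) and (3.9),

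$$\frac{\varepsilon_2}{t_2-t_1}\le\omega,\qquad\frac{\varepsilon_{m+1}}{t_{m+1}-t_m}\le\left(\frac{\varepsilon_m}{t_m-t_{m-1}}\right)^2\quad(m\ge2).$$

Together with (3.4), this proves (3.6).

Assume now that $M_0<M$, so $a<2$. Let $\{z_k\}$ be the orbit (2.4) belonging to $\eta_1$, and let $\tau=(r-\eta)/\eta\in(0,1]$. The equation $L_0r^2/2=r-\eta$ reads $L_0\eta=2\tau/(1+\tau)^2$. Since $\omega=2\tau^2/a$, we obtain

$$z_0^2=\frac2{L\eta_1}=\frac a2\Big(\tau+\frac1\tau\Big)^2,\qquad z_1=\frac1\omega+\frac{a^2}4\,\omega,\qquad\omega\le\frac2a. \tag{3.10}$$

The function $1/w+a^2w/4$ decreases on $(0,2/a]$, and

$$z_1\ge\frac1\rho=1+a\rho>1+\frac{a^2}4.$$

Therefore $\omega<1$.

As $a^2/4<a/2$, (3.10) allows us to choose $w_0\in(\omega,1)$ with $z_1\le1/w_0+a\,w_0/2$. Put $w_j=w_0^{2^j}$. Squaring and using (2.4), we find by induction that

$$z_{j+1}\le\frac1{w_j}+\frac a2\,w_j\le\frac{1+w_{j+1}}{w_j}\qquad(j\ge0).$$

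Fix $k$, and let $P_n=\prod_{j=k}^{k+n-1}w_j/(1+w_{j+1})$, with $P_0=1$. Then $P_n=P_{n-1}w_{k+n-1}-P_nw_{k+n}$. By (2.5),

$$\frac{t^\star-t_{k+2}}{t_{k+2}-t_{k+1}}=\sum_{n\ge1}\frac1{z_{k+1}\cdots z_{k+n}}\ge\sum_{n\ge1}P_n=w_k .$$

So (3.7) holds with $\lambda=\omega/w_0$. $\Diamond$

For $M_0=M$, the first inequality in (3.6) is the Gragg–Tapia bound. For $M_0<M$, (3.7) shows that it improves on the estimate $\|u-u_m\|\le t^\star-t_m$ of [3], [4] for every $m\ge2$.

A numerical example shows the size of the improvements.

**Example 1.** Let $H=\mathbb R$ and $D=(-\frac{11}{30},\frac{11}{30})$. Let $g$ be the subdifferential of the indicator function of $[0,\infty)$, take $u_0=v_0=0$, and define

$$f(x)=x-b-\frac32\,x^2+\frac{11}2\,\max\Big\{x-\frac16,\,0\Big\}^2 .$$

Then $\alpha=0$, $c_0=1$, $\eta=b$, $L_0=3$ and $L=8$. Consequently,

$$a=\frac34,\qquad\rho=\frac23,\qquad\overline L=\frac92,\qquad\kappa=\frac{\log(3/2)}{\log3}\approx.36907 .$$

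First let $b=.1$. Kantorovich's condition $2L\eta\le1$ fails, but $q=.9$. The limit $s^\star\approx.187492$ is transcendental by Theorem 2.3. Estimate (1.5) gives $s^\star\le.3$, whereas (2.10) gives

$$.1786\le s^\star\le.1909 .$$

We have $\Theta(q)\approx.6861$ and $Q^{-1}(q)\approx.7909$. The bounds of Theorem 2.2 compare with (1.5) as follows.

| $k$ | $\eta\,E_k(\theta)$ | $s_{k+1}-s_k$ | $\eta\,E_k(\vartheta)$ | bound (1.5) |
|---|---|---|---|---|
| 2 | $2.29\cdot10^{-2}$ | $2.47\cdot10^{-2}$ | $3.07\cdot10^{-2}$ | $3.24\cdot10^{-2}$ |
| 4 | $2.42\cdot10^{-4}$ | $2.64\cdot10^{-4}$ | $1.67\cdot10^{-3}$ | $4.07\cdot10^{-3}$ |
| 6 | $3.39\cdot10^{-12}$ | $3.69\cdot10^{-12}$ | $2.16\cdot10^{-8}$ | $1.15\cdot10^{-5}$ |

Next let $b=1/(3+\sqrt{27/2})\approx.14983$. Now $q>1$, and (3.2) holds with equality. The sequence $\{t_k\}$ converges to $t^\star=1/3$ only linearly, with ratio $2/3$, and $t^\star-t_8\approx1.07\cdot10^{-2}$. On the other hand, $\omega=(16-8\sqrt3)/3\approx.7145$, and (3.6) gives

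$$\|u-u_8\|<2.5\cdot10^{-12}.$$
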